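# Sampling minimal Boolean patterns from random data: a phase transition between wide and tall datasets

Claude

*Autonomous unpublished manuscript*

**Abstract** A disjunction of itemsets is a minimal DNF pattern (minDNF) if no sub-expression covers the same rows of the dataset. Li and Zaki proposed sampling these patterns near-uniformly by a Markov chain, without a bound on its convergence time. We study the problem for a uniformly random binary dataset with $n$ rows and $m$ items, where $m$ and $n$ are polynomially related, items are not negated, and the support thresholds equal one. The behavior changes at $m=n^{1+o(1)}$. For $m\ge n^{1+\gamma}$, with $\gamma>0$ fixed, we give a rapidly mixing local chain and a polynomial-time near-uniform sampler. For $m\le n^{1-\gamma}$ the patterns condense: nearly all rows left uncovered by a typical minDNF share an itemset of size $\log_2\ln n+O(1)$. As a result, every local chain on the minDNFs with a near-uniform stationary distribution has mixing time $\exp(\Omega(n\ln^{0.58}n))$. In both regimes a typical minDNF has $(1-o(1))n$ clauses.

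**Keywords** Pattern sampling · Minimal generators · Disjunctive patterns · Random datasets · Mixing time · Phase transition

## 1 Introduction

When a dataset has too many patterns to list, one can try to draw a few at random. Li and Zaki (2016) developed this approach for minimal Boolean expressions in disjunctive normal form (DNF). As an example, take four rows with itemsets $AB$, $AC$, $BC$ and $A$. The expression $AB\vee AC$ covers the first two rows. Removing a clause loses a row, and removing an item from a clause admits the third or the fourth row. The expression is therefore minimal. Notice that it needs covered rows to justify its clauses, and uncovered rows to justify the items within them.

Li and Zaki designed a random walk whose stationary distribution is nearly uniform on the minDNFs, and measured its convergence experimentally. They named efficiency as an unresolved issue. Two basic questions remain. Can a near-uniform minDNF be produced in polynomial time? And what does such a pattern look like?

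We address both questions for almost every dataset of a given polynomial shape, in their default setting of unnegated items and support thresholds equal to one. Our contributions are as follows.

(a) For *wide* datasets, $m\ge n^{1+\gamma}$, we give a local chain that mixes in $O(n^2\ln^2n)$ steps, and a polynomial-time near-uniform sampler (Theorem 1). The sampler does not list the minimal AND-clauses, of which there are $n^{\Theta(\log n)}$.

(b) For *tall* datasets, $m\le n^{1-\gamma}$, we show that the patterns have structure although the data has none. For a typical minDNF there is a set $J$ of $\log_2\ln n+O(1)$ items such that almost all uncovered rows contain $J$, and more than half of the rows containing $J$ are uncovered (Theorem 2).

(c) We deduce that on tall datasets no local chain on the minDNFs with a near-uniform stationary distribution mixes even in time $2^{O(n)}$. This holds even if one step may change $n/\ln^2n$ clauses. A non-local algorithm samples in time $2^{o(n)}$.

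The transition has a simple cause. A typical pattern leaves about $n/\ln n$ rows uncovered and spends one clause on almost every other row. Each clause must come within one item of covering several uncovered rows, while avoiding the far more numerous rows that belong to other clauses. In wide data, clauses are long and avoidance costs almost nothing. In tall data it costs a polynomial factor per clause. That cost falls if the uncovered rows share a few items, because including those items in a clause filters out the other rows. Moving between two choices of shared items means temporarily giving up part of this saving in many clauses at once.

### 1.1 Preliminaries

*Dataset:* The dataset is an $n\times m$ matrix of independent fair bits, and $I(x)$ is the set of items in row $x$. We fix $0<\gamma<1/2$ and assume $n^\gamma\le m\le n^{1/\gamma}$. Implied constants depend only on $\gamma$. A statement holds for *almost every* dataset, or *with high probability* (whp), if its probability tends to one as $n\to\infty$. We write
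$$L=\ln n,\qquad \Lambda=\ln L,\qquad \lg=\log_2 .$$

*Minimal Boolean expressions:* A *clause* is a nonempty itemset $C$, with tidset $T(C)=\{x:C\subseteq I(x)\}$. A DNF $Z$ is a set of clauses, and its tidset is the union of theirs. The set of *uncovered* rows is $N(Z)$. A row is *private* to a clause if that clause, and no other in $Z$, covers it. A row $y$ is a *witness* for $j\in C$ if $C\setminus I(y)=\{j\}$. The clause is *$R$-witnessed* if each of its items has a witness in the row set $R$.

By Theorem 1 of Li and Zaki (2016), a DNF with $N(Z)\ne\emptyset$ is minimal exactly when every clause has a private row and is $N(Z)$-witnessed. A minDNF with $N(Z)=\emptyset$ has only one-item clauses. There are at most $(m+1)^n$ of these, which is negligible in all our bounds. For convenience we count the empty disjunction as a minDNF. We impose no overlap constraint.

Let $M(N)$ be the number of minDNFs with uncovered set $N$. Assign to each clause its first private row, and let $P(Z)$ be the set of assigned rows. The other covered rows form the *surplus* $Y(Z)$.

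By choosing the items and one witness for each, we see that the expected number of clauses of length $k$ that are witnessed in the whole dataset is at most
$$\frac{(mn2^{-k})^k}{k!}.\tag{1}$$

*Markov chains:* A chain on the minDNFs is *local* if each step changes at most $n/L^2$ clauses, or changes the tidset in at most $n/L^2$ rows. Adding, deleting or replacing an item or a clause is local. Following Li and Zaki, the *non-uniformity* of a stationary distribution is the ratio of its largest to its smallest probability. The *mixing time* is the number of steps needed to come within variation distance $1/4$ of it from the worst starting state.

## 2 Related work

Minimal generators of itemsets were studied by Bastide et al. (2000), and Zhao et al. (2006) gave a complete miner for minimal Boolean expressions. Markov chain samplers exist for graph patterns (Hasan and Zaki 2009), closed itemsets (Boley et al. 2010) and minDNFs (Li and Zaki 2016). The direct method of Boley et al. (2011) is efficient for particular weightings of itemsets, and the method of Dzyuba et al. (2017) handles constraints through a search oracle. Boley and Grosskreutz (2009) and Zhang and Gionis (2020) give conditional worst-case hardness results for frequent itemsets and accurate rules. We know of no earlier polynomial-time sampler or mixing-time analysis for minDNFs.

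Work on random matrices has concentrated on single clauses. It includes counts of frequent and closed itemsets (Lhote et al. 2005) and of minimal transversals (Djukova and Sotnezov 2011; David et al. 2015). Counting clauses of a wide matrix through their witness rows, as we do in Sect. 3.1, is an idea from Djukova's work on irreducible coverings. For functions on the full cube, Pippenger (2003) studies shortest DNFs and Chukhrov (2011) counts irredundant complexes of faces. In our problem the pattern chooses its own tidset, so the estimates must hold for all tidsets at once.

Our upper bound on mixing uses the theorem of Anari et al. (2019) on log-concave polynomials, with padding by dummy elements as in Anari et al. (2021). The counting uses the sunflower lemma (Erdős and Rado 1960) and the moment method of Janson et al. (2004). Bottlenecks in random solution spaces are familiar from Jerrum (1992) and Achlioptas and Coja-Oghlan (2008).

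## 3 Sampling from wide datasets

**Theorem 1** *Let $n^{1+\gamma}\le m\le n^{1/\gamma}$. Almost every dataset has the following properties.*

*(a) With probability $1-o(1)$, a uniformly random minDNF has $(2+o(1))n/\ln(mn)$ uncovered rows, every item occurs in a fraction $1/2+o(1)$ of them, and every clause covers exactly one row.*

*(b) There is a local chain with uniform stationary distribution and mixing time $O(n^2L^2)$.*

*(c) For every constant $A$, a polynomial-time algorithm samples the minDNFs within variation distance $n^{-A}$ of uniform. The same holds for the minDNFs with any prescribed tidset that omits at least $n/L^3$ rows.*

### 3.1 Counting the patterns with a given tidset

Put $\kappa=\frac12\lg(mn)$, $\delta=n^{-\gamma/20}$ and $\nu_0=\lceil n/L^3\rceil$. Let $\mathcal K$ be the set of integers within $(\gamma/4)\lg n$ of $\kappa$. For $k\in\mathcal K$ we have $m2^{-k}\ge n^{\gamma/4}$ and $n2^{-k}\le n^{-\gamma/4}$. The following hold whp, and we assume them.

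(W1) On any $r\le\max\mathcal K+3$ rows, each 0/1 pattern is shown by $(1\pm\delta^2)m2^{-r}$ items.

(W2) At most $2^{\kappa^2-\Omega(L^2)}$ witnessed clauses have length outside $\mathcal K$.

The first follows from Chernoff's inequality and a union bound over $e^{O(L^2)}$ cases. The second follows from Markov's inequality, since (1) is at most $2^{\kappa^2-(k-\kappa)^2}$.

Set $a_k=(m2^{-k-1})^k$ for $k\in\mathcal K$ and $a_k=0$ otherwise. For integers $\nu_0-2\le\nu\le n$ define
$$f_i(\nu)=\sum_k\binom{\nu}{k-i}a_k,\qquad \alpha=f_1/f_0 .$$
For $k\in\mathcal K$ we have
$$\binom\nu k a_k=2^{\kappa^2-(k-\kappa)^2+O(L\Lambda)}.\tag{2}$$
Thus the clauses in (W2) number at most $e^{-\Omega(L^2)}f_0$. Moreover,
$$1/n\le\alpha=O(L^4/n),\qquad f_2/f_0\le\alpha^2.\tag{3}$$
The bounds on $\alpha$ hold term by term. The last inequality holds because $i\mapsto f_i$ is a convolution of two log-concave sequences without internal zeros.

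For $x\notin N$, let $F(x,N)$ count the $N$-witnessed clauses with tidset $\{x\}$. We write $N+y$ for $N\cup\{y\}$.

**Lemma 1** *If $\nu=|N|\ge\nu_0-2$ and $x,y,z\notin N$ are distinct, then*
$$\begin{aligned}
F(x,N)&=(1+O(\delta))f_0,\\
F(x,N+y)-F(x,N)&=(1+O(\delta))f_1,\\
F(x,N+y+z)-F(x,N+y)-F(x,N+z)+F(x,N)&=f_2+O(\delta\alpha^2f_0).
\end{aligned}$$

*Proof* The clauses in (W2) are absorbed by the error terms. Let $W$ be a set of $k\in\mathcal K$ rows other than $x$. The *pool* of $w\in W$ consists of the items absent from $w$ and present in $x$ and in the rest of $W$. The *box* $\mathcal C(x,W)$ consists of the clauses formed by taking one item from each pool. By (W1) it has $(1\pm\delta)a_k$ members. Every $N$-witnessed clause in $I(x)$ with length in $\mathcal K$ lies in a box with $W\subseteq N$.

A row outside $W+x$ contains a fraction $1/2+O(\delta^2)$ of each pool. The fraction of the box for which this row misses at most one item is therefore at most
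$$2(k+1)2^{-k}\le\delta/n.\tag{4}$$
Call a member of the box *clean* if every row outside $W+x$ misses at least two of its items. All but a fraction $\delta$ of the box is clean. A clean clause has tidset $\{x\}$, determines $W$, and is $N$-witnessed exactly when $W\subseteq N$.

Summing over $W\subseteq N$ gives the first estimate. Summing over $y\in W\subseteq N+y$ gives the second.

Each clause contributes $0$ or $\pm1$ to the third expression. If its contribution is nonzero, then both $y$ and $z$ miss exactly one of its items, and it lies in a box with $W\subseteq N+y+z$ containing $y$ or $z$. Boxes containing both rows contribute $(1+O(\delta))f_2$. By (4), boxes containing only one contribute $O(\delta f_1/n)$. Now apply (3). □

**Lemma 2** *If $|N|\ge\nu_0-2$, then*
$$M(N)=\big(1+e^{-\Omega(L^2)}\big)\prod_{x\notin N}F(x,N).$$
*The product counts exactly the minDNFs with uncovered set $N$ in which every clause covers one row.*

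*Proof* The product counts the patterns with empty surplus. Fix a nonempty surplus $Y$. The clause assigned to $x\notin N\cup Y$ has its tidset inside $Y+x$. By (4) and (W2), there are at most $(1+|Y|/n)F(x,N)$ choices for it. Relative to the displayed product, these patterns number at most
$$e^{|Y|}\prod_{y\in Y}F(y,N)^{-1}=e^{-\Omega(L^2|Y|)}.$$
Summing over $Y$ proves the lemma. □

**Lemma 3** *If $\nu=|N|\ge\nu_0-2$ and $y,z\notin N$ are distinct, then*
$$\rho_{yz}:=\frac{M(N+y+z)M(N)}{M(N+y)M(N+z)}=\rho(\nu)+o(1/n)$$
*uniformly, where $1-o(1)\le\rho(\nu)\le1-1/n$.*

*Proof* Apply Lemma 2. By Lemma 1, each row $x\notin N+y+z$ contributes a factor
$$1-\frac{\alpha^2-f_2/f_0}{(1+\alpha)^2}+O(\delta\alpha^2).$$
The rows $y$ and $z$ together contribute $(1+\alpha)^{-2}+O(\delta\alpha)$. Let $\rho(\nu)$ be the product of the main terms. By (3) it lies in the stated range, and the total error is $O(\delta L^8/n)$. □

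Small uncovered sets have little weight. If $|N|<\nu_0$, enlarging the set of allowed witnesses shows that each row has at most $2f_0(\nu_0)$ possible clauses. Hence $M(N)\le(3f_0(\nu_0))^n$. On the other hand, $f_0(2\nu_0)\ge nf_0(\nu_0)$ and $\nu_0\ln f_0=o(n)$. Lemmas 1 and 2 therefore give
$$M(N')\ge n^{n/2}M(N)\qquad\text{if } |N|<\nu_0\text{ and }2\nu_0\le|N'|\le3\nu_0.\tag{5}$$

### 3.2 Convergence rate

We use Theorem 1.1 of Anari et al. (2019), together with their criterion for strong log-concavity, in the following form.

> Let $w$ be a positive probability distribution on the $r$-subsets of a finite set. Suppose that for every $(r-2)$-subset $E$, the matrix $(w(E+i+j))_{i,j\notin E}$, with zero diagonal, has at most one positive eigenvalue. Consider the walk that deletes a uniformly random element and then adds an element with probability proportional to the resulting weight. It is within variation distance $\epsilon$ of $w$ after $r\ln(1/(\epsilon\min w))$ steps.

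Take as the ground set the $n$ rows and $D=n-\nu_0$ dummy elements. To an $n$-subset consisting of a row set $N$ and $n-|N|$ dummies, give weight proportional to $M(N)/\binom{D}{n-|N|}$. The row set then has probability proportional to $M(N)$, subject to $|N|\ge\nu_0$.

**Lemma 4** *This walk is within variation distance $\epsilon$ of stationarity after $O(n^2L^2+n\ln(1/\epsilon))$ steps.*

*Proof* Let $E$ consist of a row set $N$ and $d$ dummies. Outside $E$ there are $d+2$ rows and $d'=D-d$ dummies. Put $t=(d+1)/(d+2)$.

Multiply the matrix of unnormalized weights by $\binom Dd/M(N)$. Then scale the coordinate of each row $y$ by $M(N)/M(N+y)$, and that of each dummy by $d'/(d+1)$. This preserves the number of positive eigenvalues. The off-diagonal entries become $\rho_{yz}$ for two rows, $1$ for a row and a dummy, and $d'/(t(d'-1))$ for two dummies.

Evaluate the quadratic form at a vector with row part $u$ and dummy part $v$, whose coordinate sums are $U$ and $V$. By Cauchy–Schwarz, the dummy block contributes at most $V^2/t$. With $\xi=o(1/n)$ bounding the error in Lemma 3, the row block contributes at most
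$$\rho U^2-(\rho-(d+2)\xi)\|u\|^2\le(\rho t+\xi)U^2\le tU^2 .$$
The form is thus at most $(\sqrt t\,U+V/\sqrt t)^2$, so it has at most one positive eigenvalue. Finally, $\ln(1/\min w)=O(nL^2)$. □

### 3.3 The sampling algorithm

*Proof of Theorem 1* (a) By (5) we may assume $\nu=|N|\ge\nu_0$. Lemma 2 gives the assertion about clauses, and also
$$\ln M(N)=(n-\nu)\ln f_0(\nu)+O(\delta n).$$
By (2), the terms with $|k-\kappa|\le L^{2/3}$ make up all but a fraction $o(1)$ of $f_0$. Let $\nu_1=\lfloor n/(\kappa\ln2)\rfloor$ and $t=\nu/\nu_1$. The logarithm of the number of patterns with $\nu$ uncovered rows is then
$$n\ln f_0(\nu_1)+n\kappa\big[(1+o(1))\ln t-(1+o(1))t\big]+O(n).$$
This forces $t=1+o(1)$.

Given $\nu$, the law of $N$ is within a factor $e^{O(\delta n)}$ of uniform. For a uniform set of this size, the frequency of an item differs from its overall frequency by more than $1/L$ with probability $e^{-\Omega(n/L^3)}$. All overall frequencies are $1/2+o(1)$ whp. A union bound over the items completes (a).

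(b) Fix a set $N_0$ of $2\nu_0$ rows, and call $N$ *small* if $|N|<\nu_0$. One step has three parts.

1. If $N$ is small, replace it by $N\cup N_0$. Otherwise, move to each small $N'$ satisfying $N'\cup N_0=N$ with probability $M(N')/M(N)$, and stay with the remaining probability.
2. If the current set is not small, pad it with uniformly chosen dummies and take one step of the walk in Lemma 4.
3. Draw a uniform minDNF with the resulting uncovered set.

The first two parts are reversible with respect to $M$, so the uniform distribution on minDNFs is stationary. The tidset changes in at most $2\nu_0+2$ rows. A small set is left at once, and by (5) the chance of entering one is at most $2^nn^{-n/2}$ per step. Lemma 4 gives the mixing time.

(c) For $x\notin N$ and $\nu=|N|\ge\nu_0$, perform the following trial.

1. Choose $k$ with probability $\binom\nu k a_k/f_0(\nu)$, and then a uniform $k$-subset $W$ of $N$.
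2. With probability $|\mathcal C(x,W)|/(2a_k)$, choose a uniform clause $C$ from the box. Otherwise fail.
3. Return $C$ if $T(C)=\{x\}$ and $W$ consists of the first witnesses in $N$ of the items of $C$. Otherwise fail.

Every clause counted by $F(x,N)$ with length in $\mathcal K$ is returned with probability exactly $1/(2f_0(\nu))$. The trial succeeds with probability $1/2+o(1)$. Polynomially many trials therefore estimate $F(x,N)$ to relative error $n^{-A-5}$, with exponentially small failure probability.

Run the walk of Lemma 4 for $O(n^2L^2)$ steps, using products of these estimates in place of $M$. By Lemma 2, each step has variation error $O(n^{-A-4})$. For the final set $N$, repeat the trial for each $x\notin N$ until it succeeds, allowing $n$ attempts, and output the resulting clauses. The total error is below $n^{-A}$. For a prescribed tidset only this last stage is needed. □

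## 4 Sampling from tall datasets

Throughout this section $n^\gamma\le m\le n^{1-\gamma}$, and
$$\Delta=nL^{\lg(3/2)}=nL^{0.5849\ldots}.$$

**Theorem 2** *Almost every such dataset has the following properties.*

*(a) All but a fraction $e^{-\Omega(\Delta)}$ of the minDNFs $Z$ have $n-\Theta(n/L)$ clauses and $\Theta(n/L)$ uncovered rows, and admit a set $J$ of $\lg L+O(1)$ items with*
$$|N(Z)\setminus T(J)|=o(|N(Z)|),\qquad |N(Z)\cap T(J)|>\tfrac12|T(J)|.$$

*(b) Every local chain whose stationary distribution has non-uniformity at most $e^n$ has mixing time $e^{\Omega(\Delta)}$.*

*(c) The minDNFs can be sampled within variation distance $e^{-n}$ of uniform in time $e^{O(n\Lambda/L)}$.*

By Chernoff's inequality we may assume the following.

(T1) Every row has at most $(1+1/L)m/2$ items.

(T2) On any $h\le2\lg L$ items, each 0/1 pattern is shown by $(1\pm L^{-2})n2^{-h}$ rows.

### 4.1 The cost of a clause

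Put $u(k)=(m/2)^k/k!$. By (T1), a row contains $O(u(k))$ itemsets of size $k=O(L)$. For real $\nu\in[n/L^3,n]$ define
$$\Phi(\nu,k)=\ln u(k)+k\ln\big(1-e^{-\nu2^{-k}}\big),$$
$$\Phi(\nu)=\max_k\Phi(\nu,k),\qquad \Psi(\nu,b)=\max_k\big[\Phi(\nu,k)-n2^{-b-k}\big].$$
Here $\Phi$ estimates the logarithm of the number of clauses in one row that have witnesses among $\nu$ rows. The penalty in $\Psi$ is the cost of avoiding the other rows after $b$ shared items have filtered them.

**Lemma 5** *(a) We have $\Phi(\nu)=\Theta(L^2)$. Outside a bounded interval around $\lg\nu$, each step of $k$ away from that interval decreases $\Phi(\nu,k)$ by $\Omega(L)$.*

*(b) For $\nu'\le\nu$, we have $\Phi(\nu)-\Phi(\nu')=\Theta(L\ln(\nu/\nu'))$.*

*(c) If $\nu=\Theta(n/L)$, $b\ge0$ and $0\le\eta\le1$, then*
$$0\le\Phi(\nu)-\Psi(\nu,b)=O(L2^{-b}),\qquad \Psi(\nu,b+1)-\Psi(\nu,b)=\Omega(L2^{-b}),$$
$$\Psi(\nu e^{-\eta},b)\ge\Psi(\nu,b)-O(L\eta),$$
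$$\Psi(\nu e^\eta,b)+\Psi(\nu e^{-\eta},b)\ge2\Psi(\nu,b)-O(L\eta^2).$$

*Proof* With $\lambda=\nu2^{-k}$,
$$\Phi(\nu,k+1)-\Phi(\nu,k)=\ln\frac m{2k+2}+\ln(1-e^{-\lambda/2})-k\ln(1+e^{-\lambda/2}).$$
If $\lambda$ exceeds a large constant, this is at least $\gamma L/2$. If $\lambda$ is below a small constant, it is at most $-\gamma L/2$, because $k\ge\lg\nu$ and $m\le n^{1-\gamma}$. This proves (a).

The derivative of $\Phi(\nu,k)$ with respect to $\ln\nu$ is $k\lambda/(e^\lambda-1)$. When $\lambda=\Theta(1)$, it is $\Theta(L)$ and the second derivative is $O(L)$. For $\nu/\nu'\le2$, part (b) follows by evaluating each of the two functions at the maximizer of the other. The general case follows by iteration.

For (c), evaluating at the maximizer of $\Phi$ gives the first bound. By (a), the maximizer of $\Psi$ then has $\lambda=\Theta(1)$, so $n2^{-k}=\Theta(L)$. Keeping this $k$ while changing $b$ or $\nu$ gives the other bounds. □

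A *context* is a tuple $\omega=(U,Q,U_1,\ldots,U_g)$ of disjoint row sets. An itemset $B$ *completes* it if $B$ is $U$-witnessed and $T(B)$ meets every $U_j$ and misses $Q$.

For disjoint row sets $R,P$, the context of an itemset $A$ has $U=R\cap T(A)$ and $Q=P\cap T(A)$, and $U_j$ is the set of witnesses in $R$ for $j\in A$. A set $B$ disjoint from $A$ completes this context exactly when $A\cup B$ is $R$-witnessed and covers no row of $P$.

**Lemma 6** *Fix a context and let $B$ consist of $s$ independent uniform columns. Suppose that $k=g+s=O(L)$, that $q=2^{-s}\le1/L$, and that $q|U|$ and all $q|U_j|$ are at most $(1+O(1/L))\lambda$. Then $B$ completes the context with probability $O\big((1-e^{-\lambda})^ke^{-q|Q|}\big)$.*

*Proof* Distinct rows are independent. A row of $U$ witnesses a given item with probability $q$, and witnesses at most one item. Occupancy counts are negatively associated (Dubhashi and Ranjan 1998), so the probability is at most
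$$(1-q)^{|Q|}\big(1-(1-q)^{|U|}\big)^s\prod_j\big(1-(1-q)^{|U_j|}\big).$$
Now use $1-e^{-(1+\xi)\lambda}\le(1+\xi)(1-e^{-\lambda})$ for $\xi\ge0$. □

### 4.2 A bound for all tidsets at once

Since $m$ is much smaller than $n$, a direct union bound over uncovered sets is too expensive. We instead extract a small irregular part from each clause, and reduce the remainder to contexts of polylogarithmic size.

We first fix parameters. By Lemma 5, $\ln u(k)\le\Phi(n/L^3)+O(L\Lambda)$ for $k\le\lg n+O(\Lambda)$. For $k=\lceil\lg n\rceil+1+t$, the quantity (1) is at most $u(\lceil\lg n\rceil+1)n^{-\gamma t}$. Hence we can choose $k_+=\lg n+\Theta(\Lambda)$ so that whp at most $e^{\Phi(n/L^3)-L\Lambda}$ witnessed clauses are longer than $k_+$. Next choose an integer $\ell=\Theta(\Lambda)$ with
$$u(k_+)m^{-\ell/2}\le e^{\Phi(n/L^3)-L\Lambda}.\tag{6}$$
Put $k_1=\lfloor\lg(n/L^{20})\rfloor$, $k_0=k_1-\ell$ and $\zeta=L^{-5}$.

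Let $X$ be a set of at least $n/L^3$ rows. An itemset $B$ of size at most $k_1$ is *$X$-deviant* if
$$\frac{|X\cap T(B)|}{|X|2^{-|B|}}\notin\big[e^{-\zeta|B|},e^{\zeta|B|}\big].$$

**Lemma 7** *Whp, for every such $X$, every itemset $A$ and every $1\le i\le\ell$, at most $L^{O(i)}$ inclusion-minimal $X$-deviant sets of size $|A|+i$ contain $A$.*

*Proof* Put $r=\lceil2^\ell L^{12}\rceil$. Fix $b\le\ell$, a row set $U$ with $|U|2^{-b}\ge L^{16}$, and $r$ disjoint itemsets of size $b$. The probability that each of them has $|U\cap T(B)|/(|U|2^{-b})\notin[e^{-\zeta},e^\zeta]$ is at most $\exp(-r\zeta^2|U|2^{-b}/5)$. For given sizes there are at most $n^{|U|}m^{br}$ choices. Since $r\zeta^22^{-b}\ge L^2$ and $\zeta^2|U|2^{-b}\ge L^6$, whp no such configuration exists.

Suppose more than $i!\,r^i$ minimal deviant sets of size $|A|+i$ contain $A$. By the sunflower lemma, $r$ of them consist of a common kernel $B_0\supseteq A$ and disjoint nonempty petals of size at most $i$. The kernel is not deviant. Thus $U=X\cap T(B_0)$ and the petals form an excluded configuration. □

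For a context $\omega$ and a size $s$, let $p_\omega(A)$ be the probability that the actual columns of $A$, together with $s-|A|$ fresh uniform columns, complete $\omega$.

**Lemma 8** *Whp the following holds for every context $\omega$ with $g=k_0$ and at most $L^{22}2^\ell$ rows, every $\ell<s\le k_+-k_0$, and every integer $0\le t\le L^4$. At most*
$$e^{O(\Lambda^2)}\big(m^se^{-t}+m^{s-\ell}\big)$$
*itemsets $B$ of size $s$ complete $\omega$ and have $p_\omega(A)\le e^{-t}$ for all $A\subseteq B$ with $|A|\le\ell$.*

*Proof* Fix $\omega,s,t$, let $\Gamma$ be the number of these itemsets, and put $r=\lceil L^{24}2^\ell\rceil$. Expand $\Gamma^r$ as a sum over sequences of itemsets, and expose their columns in order.

The next itemset meets the earlier ones in a set $A$, for which there are at most $(rs+1)^s$ choices. If $|A|\le\ell$, there are at most $m^s$ extensions, and each is counted with conditional probability at most $e^{-t}$. Otherwise there are at most $m^{s-\ell}$ extensions. Hence
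$$\mathbb E\,\Gamma^r\le\big[(rs+1)^s(m^se^{-t}+m^{s-\ell})\big]^r.$$
So $\Gamma$ exceeds $e$ times the bracket with probability at most $e^{-r}$. There are $\exp(O(L^{23}2^\ell))=e^{o(r)}$ choices of $\omega,s,t$. Finally, $(rs+1)^s=e^{O(\Lambda^2)}$. □

**Lemma 9** *Whp the following holds for every row $x$ and all disjoint row sets $R,P$ with $\nu=|R|\ge n/L^2$. Let $G$ count the $R$-witnessed clauses in $I(x)$ that cover no row of $P$, and put $\nu_S=\max\{|R\cap T(S)|,\lceil\nu/2\rceil\}$. Then*
$$\ln G\le O(\Lambda^2)+\max\Big\{\Phi(\nu)-\Omega(L\Lambda),\ \max_{S\subseteq I(x),\,k}\big[\Phi(\nu_S,k)-|P\cap T(S)|2^{-k}\big]\Big\}.$$
*In particular, $\ln G\le\Phi(\nu)+O(\Lambda^2)$.*

*Proof* Call a count *negligible* if it is at most $e^{\Phi(\nu)-\Omega(L\Lambda)}$. Clauses longer than $k_+$ are negligible.

For each $S$, obtain $R_S$ by enlarging $R\cap T(S)$ within $R$ to size $\nu_S$, using a fixed rule. Let $P_S=P\cap T(S)$ if this set has at least $n/L^3$ rows, and let $P_S=\emptyset$ otherwise.

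Given a clause $C$, start with $S=\emptyset$. While $C\setminus S$ contains a set that is deviant for $R_S$, or for a nonempty $P_S$, add a minimal such set to $S$. Stop also if $|S|\ge\ell$. By Lemma 7, only $e^{O(\Lambda^2)}$ sets $S$ of size less than $\ell$ can arise.

Consider the clauses that reach $|S|\ge\ell$, and let $B$ be the last set added. If $|B|\le\ell$, there are $e^{O(\Lambda^2)}$ choices of the final $S$, and at most $k_+-\ell$ other items. If $|B|>\ell$, specify the previous $S$ and the clause with $\ell$ items of $B$ removed, and mark the remaining items of $B$ in at most $2^{k_+}$ ways. Lemma 7 leaves $L^{O(\ell)}$ choices for the removed items. The two cases give at most $n^{1+o(1)}u(k_+-\ell)$ clauses, which is negligible by (6).

Now fix a final set $S$ of size less than $\ell$, and fix $k=|C\setminus S|$. The set $C\setminus S$ is $R_S$-witnessed, covers no row of $P_S$, and has no deviant subset. If $2^k<n/L^3$, then $\ln u(k)=\Phi(\nu,k)+o(1)$, and the count is negligible by Lemma 5(a).

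Otherwise, split $C\setminus S$ into its first $k_0$ items $C_0$ and a remainder $B$ of size $s=k-k_0$. Let $\omega$ be the context of $C_0$ with respect to $R_S,P_S$. For every $A\subseteq B$ with $|A|\le\ell$, the absence of deviant subsets determines the sizes in the context of $C_0\cup A$. Up to a factor $1+O(L^{-4})$, the sets $U$ and $U_j$ have size $\nu_S2^{-k_0-|A|}$, and $Q$ has size $|P_S|2^{-k_0-|A|}$. For $U_j$ this follows by subtracting the sizes of two nested intersections.

Thus $\omega$ has at most $L^{22}2^\ell$ rows. Since $n2^{-k}\le L^3$, Lemma 6 gives
$$p_\omega(A)=O(\bar p),\qquad \bar p=\big(1-e^{-\nu_S2^{-k}}\big)^ke^{-|P\cap T(S)|2^{-k}}\ge e^{-L^4}.$$
There are $O(u(k_0))$ choices for $C_0$, and $u(k_0)m^s\le(2k)^su(k)$. By Lemma 8 the count is at most $e^{O(\Lambda^2)}u(k)(\bar p+m^{-\ell})$. The second term is negligible by (6). Summing over $S$ and $k$ proves the lemma. □

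### 4.3 Condensation

Put $\Phi_0=\Phi(n/L)$ and
$$V(\nu,h)=n\,\mathbb E\,\Psi(\nu,b)-\nu\Phi_0,\qquad b\sim\mathrm{Bin}(h,1/2).$$
This will approximate the logarithm of the number of patterns whose $\nu$ uncovered rows share $h$ items. For $\nu=\Theta(n/L)$ and $h\le\lg L+O(1)$, Lemma 5(c) gives
$$V(\nu,h+1)-V(\nu,h)=\Omega\big(nL(3/4)^h\big)=\Omega(\Delta).\tag{7}$$

Let $K$ be a large constant. Call $(\nu,h)$ *feasible* if $n/(2KL)\le\nu\le2Kn/L$ and $\nu\le n2^{-h}$. Let $V^*$ be the maximum of $V$ over feasible pairs. A minDNF is *regular* if $|N|\ge n/(KL)$ and $|N|+|Y|\le Kn/L$.

**Lemma 10** *For a sufficiently large $K$, whp at most $e^{V^*-nL}$ minDNFs are not regular.*

*Proof* We have $V^*\ge V(n/L,0)=n\Phi_0-O(nL)$, with a constant independent of $K$. There are at most $3^n$ partitions $(N,P,Y)$, and a pattern is specified by its partition and one clause for each row of $P$.

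If $|N|<n/(KL)$, enlarge the set of allowed witnesses to size $\lceil n/(KL)\rceil$. Lemmas 9 and 5(b) bound the logarithm of the count for this partition by $n\Phi_0-\Omega(nL\ln K)$.

Otherwise $|N|+|Y|=tn/L$ with $t>K$, and the bound is
$$(n-tn/L)\big(\Phi_0+O(L\ln t)\big)\le n\Phi_0+O(nL\ln t)-\Omega(tnL).$$
Both bounds suffice when $K$ is large. □

Fix this $K$, and put $\varepsilon=L^{-3/10}$ and $\eta=10\Lambda L^{-1/4}$. Consider a regular pattern with $\nu=|N|$. An item is a *hub* if it is absent from at most $\varepsilon\nu$ rows of $N$, and a *near-hub* if it is absent from at most $L^{-1/4}\nu$ of them.

Let $H=H(\nu)$ be the largest integer with $\nu\le e^\eta n2^{-H}$. Then $H=\lg L+O(1)$. Any $g\le2\lg L$ near-hubs satisfy, by (T2),
$$(1-gL^{-1/4})\nu\le(1+L^{-2})n2^{-g}.\tag{8}$$
Taking $g=H+1$ would contradict the definition of $H$, so there are at most $H$ near-hubs.

Call a pattern *condensed* if it is regular, has exactly $H$ hubs, and has $|Y|\le n/L^{1.28}$. In a condensed pattern every near-hub is a hub.

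**Lemma 11** *Whp at most $e^{V^*-\Omega(\Delta)}$ minDNFs are not condensed.*

*Proof* By Lemma 10, and since $3^n=e^{o(\Delta)}$, it suffices to treat one regular partition $(N,P,Y)$. Let $J$ be its set of hubs. If $|J|<H-1$, add arbitrary items until $|J|=H-1$. Put $h=|J|\in\{H-1,H\}$.

For $x\in P$, put $b=|I(x)\cap J|$ and apply Lemma 9 to $N$ and $P\setminus\{x\}$. If $S\not\subseteq J$, then $\nu_S\le(1-\varepsilon)\nu$, and the corresponding term is at most $\Phi(\nu)-\Omega(\varepsilon L)$. If $S\subseteq J$, then (T2) shows that $T(S)$ contains at least $n2^{-b}-O(n/L)$ rows of $P\setminus\{x\}$. By Lemma 5(a), either $\Phi(\nu,k)\le\Phi(\nu)-L$ or $(n/L)2^{-k}=O(1)$. So for some constant $c>0$, the logarithm of the number of clauses available to $x$ is at most $g(b)+O(\Lambda^2)$, where
$$g(b)=\max\{\Phi(\nu)-c\varepsilon L,\ \Psi(\nu,b)\}=\Phi_0+O(L).$$

By Lemma 5(c), the difference $g(b)-\Psi(\nu,b)$ is $O(L2^{-b})$, and it vanishes unless $b\le b_0=0.3\lg L+O(1)$. For $b\sim\mathrm{Bin}(h,1/2)$,
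$$\mathbb E\big[2^{-b};\,b\le b_0\big]=(3/4)^h\Pr[\mathrm{Bin}(h,1/3)\le b_0]=o\big((3/4)^h\big).$$
Sum $g$ over all rows using (T2), and subtract the terms for $N\cup Y$. The logarithm of the number of patterns with this partition is at most
$$V(\nu,h)-|Y|\Phi_0+o(\Delta).\tag{9}$$

Suppose $h=H-1$. Both $(\nu e^\eta,H-1)$ and $(\nu e^{-\eta},H)$ are feasible. Lemma 5(c) and (7) give
$$\begin{aligned}
2V(\nu,H-1)&\le V(\nu e^\eta,H-1)+V(\nu e^{-\eta},H-1)+O(nL\eta^2)\\
&\le2V^*-\Omega(\Delta)+O(n\Lambda^2L^{1/2}).
\end{aligned}$$
The last term is $o(\Delta)$, as required.

Suppose $h=H$. The argument for (8), applied to hubs, shows that $(\nu e^{-10\Lambda\varepsilon},H)$ is feasible. Thus $V(\nu,H)\le V^*+O(n\Lambda L^{0.7})$. If the pattern is not condensed, then $|Y|\Phi_0=\Omega(nL^{0.72})$, and (9) is again at most $V^*-\Omega(\Delta)$. □

Now let $(\nu,h)$ be a feasible pair attaining $V^*$. By (7), $(\nu,h+1)$ is not feasible, so $h=\lg L+O(1)$.

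**Lemma 12** *Fix a set $J$ of $h$ items. Whp there are at least $e^{V^*-O(n\Lambda^2)}$ condensed minDNFs with a common hub set that contains $J$.*

*Proof* Expose the columns of $J$, which whp satisfy (T2). Choose $R\subseteq T(J)$ of size $\lfloor(1-1/L)\nu\rfloor$. For each $j\in J$, choose a set $R_j$ of $\lfloor\nu/L^2\rfloor$ rows that contain all of $J$ except $j$. Let $N_0$ be the union of these sets.

Fix $x\notin N_0$. Put $S=I(x)\cap J$ and $b=|S|$, and let $k$ attain $\Psi(\nu,b)$. Then $\lambda=\nu2^{-k}=\Theta(1)$. Let $\Gamma_x$ count the $k$-sets $B$ of items outside $J$ such that

- $T(B)\cap T(S)=\{x\}$;
- $B$ is $R$-witnessed;
- $T(B)$ meets $R_j$ for every $j\in S$.

Each gives an $N_0$-witnessed clause $S\cup B$ with tidset $\{x\}$.

Let $p$ be the probability of these events for a fixed $B$. The first has probability $\Theta(2^{-k}e^{-n2^{-b-k}})$. Given the first, each row of $R$ independently witnesses each item with probability $1/(2^k-1)$. Replace $|R|$ by a Poisson number of rows with mean $(1-1/L)|R|$, which exceeds $|R|$ with probability at most $e^{-\sqrt n}$. The items then receive witnesses independently, so the second event has conditional probability $\Omega((1-e^{-\lambda})^k)$. The third event involves other rows and has probability $\Theta(L^{-2})^b$. Therefore
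$$p\ge e^{-O(\Lambda^2)}2^{-k}(1-e^{-\lambda})^ke^{-n2^{-b-k}}\ge n^{-O(1)},$$
and $\mathbb E\,\Gamma_x\ge e^{\Psi(\nu,b)-O(\Lambda^2)}$.

Next we bound the variance. Let $p_i$ be the conditional probability of the three events given $i$ of the columns. Grouping pairs of itemsets by their intersection gives
$$\frac{\operatorname{Var}\Gamma_x}{(\mathbb E\,\Gamma_x)^2}\le\sum_{i=1}^k\Big(\frac{k^2}{m-h}\Big)^i\,\frac{\mathbb E\,p_i^2}{p^2}.$$
Since $\mathbb E\,p_i^2\le p$, the terms with $i$ above a large constant total at most $1/m$. For bounded $i$, consider the context of the exposed columns with respect to $R$ and $T(S)\setminus(R+x)$. With probability at least $1-e^{-\sqrt n}$, all its parts have size within $n/L^2$ of their expectations. Lemma 6, with the factor $2^{i-k}$ for covering $x$, then gives $p_i\le e^{O(\Lambda^2)}p$. The whole sum is thus at most $m^{-1+o(1)}$.

By the inequalities of Chebyshev and Markov, whp at most $n/L^4$ rows have $\Gamma_x<\mathbb E\,\Gamma_x/2$. Add these rows to $N_0$ to obtain $N$. Then $|N|\le\nu$, and each item of $J$ is absent from a fraction $O(L^{-2})$ of $N$.

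Choosing one of the constructed clauses for every $x\notin N$ gives, by (T2), at least $e^{V(\nu,h)-O(n\Lambda^2)}$ distinct minDNFs. By Lemma 11 one of them is condensed. They share their uncovered set and have empty surplus, so all are condensed, with the same hubs. □

### 4.4 Convergence rate

*Proof of Theorem 2* (a) By Lemmas 11 and 12, all but a fraction $e^{-\Omega(\Delta)}$ of the patterns are condensed. Let $J$ be the hub set of such a pattern. At most $H\varepsilon\nu=o(\nu)$ uncovered rows lie outside $T(J)$. By the maximality of $H$ and (T2),
$$|N\cap T(J)|\ge(1-H\varepsilon)\nu>(1-H\varepsilon)e^\eta n2^{-H-1}>\tfrac12|T(J)|.$$

(b) Call the set of condensed patterns with a given hub set a *cluster*. We claim that no local step joins two clusters.

Let $Z,Z'$ lie in different clusters, with $j$ a hub of $Z$ but not of $Z'$. Then $j$ is not a near-hub of $Z'$. It is absent from $\Omega(n/L^{1.25})$ rows of $N(Z')$, but from only $O(n/L^{1.3})$ rows of $N(Z)$. Hence $\Omega(n/L^{1.25})$ rows are covered by $Z$ and not by $Z'$. All but at most $n/L^{1.28}$ of them lie in $P(Z)$, and the distinct clauses assigned to them are missing from $Z'$. So both the tidset and the set of clauses change by more than $n/L^2$. This proves the claim.

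Apply Lemma 12 to two disjoint sets of $h$ items. No hub set is large enough to contain both, so there are two clusters of size at least $e^{V^*-o(\Delta)}$. One of them, say $\mathcal A$, has stationary probability at most $1/2$.

Start the chain from its stationary distribution $\pi$ conditioned on $\mathcal A$. To leave $\mathcal A$, it must enter the set $\mathcal B$ of patterns that are not condensed. At any given time it is in $\mathcal B$ with probability at most
$$\frac{\pi(\mathcal B)}{\pi(\mathcal A)}\le e^n\frac{|\mathcal B|}{|\mathcal A|}=e^{-\Omega(\Delta)}.$$
With probability $1-o(1)$ it therefore stays in $\mathcal A$ for $e^{\Omega(\Delta)}$ steps. This proves (b).

(c) By Lemmas 10 and 12 it suffices to sample the regular patterns uniformly. By (1), whp no witnessed clause is longer than $2\lg n$, so all can be listed in time $e^{O(L^2)}$. There are $e^{O(n\Lambda/L)}$ regular partitions $(N,P,Y)$.

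For a given partition, choose for each $x\in P$ an $N$-witnessed clause $C_x$ with $x\in T(C_x)\subseteq Y+x$. The result is a minDNF with this partition exactly when each $y\in Y$ is covered at least twice, or is covered by a single $C_x$ with $x<y$. Dynamic programming over $x$, with three states for each $y\in Y$, counts these choices and samples one uniformly. Choosing the partition in proportion to its count completes the algorithm. □

## 5 Consequences for the item-wise walk and for classification

The walk of Li and Zaki also visits non-minimal expressions, so Theorem 2(b) does not apply to it directly. Its states are DNFs whose clauses are frequent minimal AND-clauses, with no clause containing another. A move adds or deletes one item. This walk is slow on wide and tall data alike, for a simpler reason.

**Proposition 1** *Let $n^\gamma\le m\le n^{1/\gamma}$. Consider the walk defined by Eqs. (5) and (6) of Li and Zaki (2016), with scaling constant $c$ and without jumps or restarts. For almost every dataset, its stationary probability of being at a minDNF is at most $c\exp(-n^{\Omega(\log n)})$.*

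*Proof* Let $k=\lfloor\frac12\lg n\rfloor$. Whp every itemset of size at most $k+1$ shows all 0/1 patterns, and is therefore a frequent minimal AND-clause.

Reserve an item $z$. Every family of $k$-sets avoiding $z$ is reachable: to insert a new clause $C$, insert $\{z\}$, extend it to $C+z$, and delete $z$. There are $\exp(n^{\Omega(\log n)})$ such families with more than $n$ clauses. Each is non-minimal and has a non-minimal neighbor, so its total edge weight is at least one.

There are at most $2^{mn}$ minDNFs, each of total edge weight at most $c$. Stationary probabilities are proportional to these weights, up to a factor of two from the self-loops. □

Lemma 2 also bears on classification. In almost every wide dataset, take any labeling with at least $n/L^3$ negative rows. All but a fraction $e^{-\Omega(L^2)}$ of the minDNFs that describe the positive class use one clause per positive row. This holds even when a single item describes the class. Minimality alone therefore does not make a uniformly sampled description short.

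## 6 Conclusions

For uniformly random datasets of polynomial shape, sampling minDNFs changes character when the number of items passes the number of rows. Wide datasets admit a polynomial-time sampler. In tall datasets the patterns gather around a few items, and local chains with near-uniform stationary distributions need more than exponential time from their worst starting states. In both cases typical patterns have almost as many clauses as there are rows, so a sampler intended to produce short patterns needs an explicit preference for them.

Our results are asymptotic. They do not cover negated items, higher clause-support thresholds, other densities, or the window $m=n^{1+o(1)}$. We also leave open whether a non-local algorithm can sample from tall random datasets in polynomial time.

## References

Achlioptas D, Coja-Oghlan A (2008) Algorithmic barriers from phase transitions. In: IEEE symposium on foundations of computer science

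Anari N, Liu K, Oveis Gharan S, Vinzant C (2019) Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In: ACM symposium on theory of computing. arXiv:1811.01816

Anari N, Liu K, Oveis Gharan S, Vinzant C, Vuong T-D (2021) Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In: ACM symposium on theory of computing

Bastide Y, Taouil R, Pasquier N, Stumme G, Lakhal L (2000) Mining frequent patterns with counting inference. SIGKDD Explor 2(2):66–75

Boley M, Gärtner T, Grosskreutz H (2010) Formal concept sampling for counting and threshold-free local pattern mining. In: SIAM data mining conference

Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21(1):65–89

Boley M, Lucchese C, Paurat D, Gärtner T (2011) Direct local pattern sampling by efficient two-step random procedures. In: ACM SIGKDD conference

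Chukhrov IP (2011) On irredundant complexes of faces in the unit cube. Discrete Math Appl. doi:10.1515/dma.2011.015

David J, Lhote L, Mary A, Rioult F (2015) An average study of hypergraphs and their minimal transversals. Theor Comput Sci 596:124–141

Djukova EV, Sotnezov RM (2011) Asymptotic estimates for the number of solutions of the dualization problem and its generalizations. Comput Math Math Phys 51(8)

Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. Random Struct Algorithms 13(2):99–124

Dzyuba V, van Leeuwen M, De Raedt L (2017) Flexible constrained sampling with guarantees for pattern mining. Data Min Knowl Disc 31. arXiv:1610.09263

Erdős P, Rado R (1960) Intersection theorems for systems of sets. J Lond Math Soc 35:85–90

Hasan MA, Zaki MJ (2009) Output space sampling for graph patterns. Proc VLDB Endow 2(1):730–741

Janson S, Oleszkiewicz K, Ruciński A (2004) Upper tails for subgraph counts in random graphs. Israel J Math 142:61–92

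Jerrum M (1992) Large cliques elude the Metropolis process. Random Struct Algorithms 3(4):347–359

Lhote L, Rioult F, Soulet A (2005) Average number of frequent (closed) patterns in Bernoulli and Markovian databases. In: IEEE international conference on data mining

Li G, Zaki MJ (2016) Sampling frequent and minimal boolean patterns: theory and application in classification. Data Min Knowl Disc 30:181–225

Pippenger N (2003) The shortest disjunctive normal form of a random Boolean function. Random Struct Algorithms 22(2):161–186

Zhang G, Gionis A (2020) Diverse rule sets. In: ACM SIGKDD conference. arXiv:2006.09890

Zhao L, Zaki MJ, Ramakrishnan N (2006) BLOSOM: a framework for mining arbitrary Boolean expressions. In: ACM SIGKDD conference
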